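# A SHARP THRESHOLD IN MODEL SIZE FOR WRAPPER VARIABLE SELECTION WITH NEAREST-NEIGHBOUR CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

## Summary

Wrapper methods choose variables by minimizing the leave-one-out error of a classifier, and bottom-up versions stop at the first local minimum. We ask what lies beyond that minimum. We treat the $k$-nearest-neighbour rule, for fixed odd $k$, with $n$ observations, a fixed number of genuine variables having a joint density, and independent irrelevant variables having a common log-concave density. If the dimension $p$ grows like a power of $n$, there is a sharp threshold at $c_*\log n$ selected variables. Below it, every set has asymptotically the same error as if its irrelevant members had been picked blindly. Above it, the best set attains the Bayes error. For normal noise, $c_*=2/(\log\phi-\phi^{-3})\approx8.16$, where $\phi$ is the golden ratio. We find the shape of the transition on its window of width $(\log n)^{1/2}$. When $\log p$ grows like $n^\gamma$, with $0<\gamma<1$, the two phases are determined by the rate-distortion function of the noise. In the normal location model with equal priors, the least error rises strictly until the threshold is reached, and this confines the bottom-up algorithm to the classical nearest-neighbour error.

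*Key words:* Bayes error; cross-validation; hubs; irrelevant variables; nearest-neighbour classifier; phase transition; rate-distortion function; sequential variable selection.

## 1. Introduction

Wrapper methods (see e.g. Kohavi & John 1997) judge a set of variables by the estimated error of the classifier that will use it. In the bottom-up method of Hall & Miller (2010), variables are added one at a time so as to minimize leave-one-out error. The process ends when the error stops falling, or when a ceiling $t_0$ on model size is reached. Their data analysis includes the one- and five-nearest-neighbour rules. Their theory, which concerns two other classifiers, fixed sample sizes and a growing signal, gives conditions under which only genuine variables are selected.

That work suggests a question about the criterion itself. What is the least error among sets of $t$ variables, and is its first local minimum in $t$ the global one? For nearest-neighbour rules one might expect the error to be least at the genuine set, where it takes the value found by Cover & Hart (1967), and to deteriorate thereafter.

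In this paper we answer the question for a fixed signal and independent log-concave noise, as $n$ and $p$ diverge. Suppose for the moment that $p$ grows like a power of $n$. Theorem 1 gives the error of all sets of up to $(c_*-\epsilon)\log n$ variables simultaneously. In that range, searching among the irrelevant variables achieves nothing. With $(c_*+\epsilon)\log n$ variables, the same search reaches the Bayes error, although the number of neighbours is fixed and the metric is unweighted. Theorem 2 describes the passage between the two phases. In the normal location model with equal priors, it follows that the least error rises and then collapses, and that the bottom-up algorithm stays on the wrong side of the rise.

The collapse has a simple cause. If a few training vectors are near the mean in every selected irrelevant coordinate, then in sufficiently high dimension they are the nearest neighbours of almost every new vector. Selecting variables can therefore select observations. The threshold requires both an efficient way of doing this and a proof that no other choice of variables does better.

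Several lines of work are related. Kohavi & John (1997) gave a small example in which an irrelevant feature helps a restricted learner. Helmbold & Long (2012) showed that irrelevant variables may have to be tolerated in order to capture many weak ones, and Mentch & Zhou (2022) showed that unselected noise variables can regularize bagging. Ng (1998) bounded the error of exhaustive wrappers. Nearest-neighbour rules that are made Bayes consistent by explicitly compressing the sample were studied by Kontorovich & Weiss (2015) and Hanneke *et al.* (2021). Points that are neighbours of many others are the 'hubs' of Radovanović, Nanopoulos & Ivanović (2010). None of these results gives the least error as a function of model size, or a threshold for it. Our calculations for a fixed set of variables rest on the theory of mismatched random codebooks (Dembo & Kontoyiannis 2002). Our auxiliary bound for leave-one-out error adapts the blocking argument of Devroye & Wagner (1979); see Bax, Weng & Tian (2019) for sharper dimension-free bounds for a different estimator.

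## 2. Model and methodology

### 2.1. Model

The training data $(X_1,Y_1),\ldots,(X_n,Y_n)$ are independent copies of $(X,Y)$, where $X$ is a $p$-vector, $Y\in\{0,1\}$ and $0<P(Y=1)<1$. Write $X^S$ for the components with indices in $S$, and $|\cdot|$ for Euclidean norm or cardinality. The following assumptions apply throughout.

(a) The genuine variables are $U=X^G$, where $G=\{1,\ldots,r\}$. The distribution of $(U,Y)$ is fixed, and $U$ has a density.

(b) The other, irrelevant, components are independent of each other and of $(U,Y)$. They have a common log-concave density $f$, with mean $0$ and variance $\sigma^2$.

(c) As $n\to\infty$, $\log p/\log\log n\to\infty$ and $\log\log p/\log n\to\gamma\in[0,1)$.

If $p$ grows like a power of $n$, then (c) holds with $\gamma=0$. The letters $A$ and $B$ always denote sets of genuine and irrelevant variables, respectively. Put $\eta(u)=P(Y=1\mid U=u)$, and let $\mathrm{err}_*=E\min\{\eta(U),1-\eta(U)\}$ be the Bayes error.

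### 2.2. Error rate and algorithm

Fix an odd integer $k$. For nonempty $S$, let $\mathcal C(X\mid S)$ be the majority label among the $k$ training vectors nearest to $X$ in the coordinates $S$. Ties in distance have probability zero. Define

$$\mathrm{err}(S)=P\{\mathcal C(X\mid S)\ne Y\mid\text{training data}\},\qquad \widehat{\mathrm{err}}(S)=\frac1n\sum_{i=1}^n1\{\mathcal C_{-i}(X_i\mid S)\ne Y_i\},$$

where $\mathcal C_{-i}$ omits the $i$th observation. Thus $\mathrm{err}(S)\ge\mathrm{err}_*$ is the error on new data, even when $S$ is chosen from the training sample.

The sequential algorithm of Hall & Miller (2010) repeatedly adjoins the variable that minimizes $\widehat{\mathrm{err}}$. It stops when no addition lowers $\widehat{\mathrm{err}}$ or, in another version, when every addition raises it. We allow either version and any rule for breaking ties. To cover their 'jittered' extension, we also allow any data-dependent starting set of bounded size.

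### 2.3. Critical model size

Let $\xi$ and $\xi'$ be independent with density $f$, and put

$$\Lambda(\lambda)=-E\log E\{e^{-\lambda(\xi-\xi')^2}\mid\xi\},\qquad I(D)=\sup_{\lambda\ge0}\{\Lambda(\lambda)-\lambda D\}.$$

On $(0,\infty)$, $\Lambda'$ decreases continuously and strictly from $2\sigma^2$ to $0$ (Dembo & Kontoyiannis 2002, Section 2.2), and $\Lambda(\infty)=\infty$. Hence each $c>0$ determines $D_c\in(0,2\sigma^2)$ and $\lambda_c>0$ through

$$I(D_c)=1/c,\qquad \lambda_c=-I'(D_c),\qquad \Lambda'(\lambda_c)=D_c .$$

As $c$ increases, $D_c$ increases and $\lambda_c$ decreases from $\infty$ to $0$.

Let $R(D)$ be the rate-distortion function of $f$. This is the infimum of the mutual information, in nats, between $\xi$ and $\tilde\xi$, subject to $E(\xi-\tilde\xi)^2\le D$. It is continuous on $(0,\infty)$, and positive exactly when $D<\sigma^2$.

We call $c\ge0$ *subcritical* if $c=0$ or $cR(D_c)>\gamma$. We call $c>0$ *supercritical* if $D_c>\sigma^2$ or $cR(D_c)<\gamma$. Informally, with $c\log n$ irrelevant variables one observation can capture a fraction of at most about $n^{-cR(D_c)}$ of typical new vectors, while selection can position about $n^\gamma$ observations.

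In two main cases there is a single critical value $c_*$, with subcritical set $[0,c_*)$ and supercritical set $(c_*,\infty)$. The first is $\gamma=0$, where

$$c_*=1/I(\sigma^2). \tag{1}$$

The second is normal $f$, with any $\gamma$. Taking $\sigma=1$, we have $\Lambda(\lambda)=\frac12\log(1+2\lambda)+\lambda/(1+2\lambda)$. With $v=(1+2\lambda_c)^{-1}$,

$$D_c=v+v^2,\qquad c=\frac{2}{\log(1/v)-v(1-v)}. \tag{2}$$

For $D_c<1$ we have $R(D_c)=\frac12\log(1/D_c)$, and $I(D_c)-R(D_c)=\frac12\{\log(1+v)-v(1-v)\}$ increases from zero with $v$. Therefore $cR(D_c)$ decreases strictly from $1$ to $0$. The value $c_*$ is given by (2), with $v$ the unique root in $(0,1/\phi]$ of

$$-\log(v+v^2)=\gamma\{\log(1/v)-v(1-v)\},$$

where $\phi=(1+\sqrt5)/2$. For $\gamma=0$ this gives $c_*=2/(\log\phi-\phi^{-3})\approx8.16$, and for $\gamma=\frac12$ it gives $c_*\approx5.45$.

## 3. Theoretical properties

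### 3.1. Error rate on either side of the threshold

Put $\eta_{A,0}(u)=P(Y=1\mid U^A=u^A)$ and, for $c>0$,

$$\eta_{A,c}(u)=\frac{E\{Y\exp(-\lambda_c|U^A-u^A|^2)\}}{E\exp(-\lambda_c|U^A-u^A|^2)} .$$

With $M(q)=P\{\mathrm{Bin}(k,q)>k/2\}$, define

$$e(A,c)=E\big[(1-Y)\,M\{\eta_{A,c}(U)\}+Y\,\big(1-M\{\eta_{A,c}(U)\}\big)\big].$$

The value $e(G,0)$ is the classical limiting error of the $k$-nearest-neighbour rule. By dominated convergence, and Lebesgue's differentiation theorem at $c=0$, the function $e(A,\cdot)$ is continuous on $[0,\infty)$. All proofs are in the Appendix.

**Theorem 1.** *Assume (a)–(c).*

*(i) If $\mathcal K$ is a compact set of subcritical values, then*

$$\max\big|\mathrm{err}(A\cup B)-e(A,|B|/\log n)\big|\to0$$

*in probability, where the maximum is over all nonempty sets $A\cup B$ with $|B|/\log n\in\mathcal K$.*

*(ii) If $t/\log n\to c$ and $c$ is supercritical, then $\min_{|B|=t}\mathrm{err}(G\cup B)\to\mathrm{err}_*$ in probability.*

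*Both statements also hold with $\widehat{\mathrm{err}}$ in place of $\mathrm{err}$.*

The theorem shows that the ceiling on model size decides whether the wrapper criterion is consistent.

**Corollary 1.** *Assume (a)–(c), that $\gamma=0$ or $f$ is normal, and that $P[\eta(U)\notin\{0,\frac12,1\}]>0$. Let $\hat S$ minimize $\widehat{\mathrm{err}}(S)$ over $1\le|S|\le t_0$.*

*(i) If $\limsup t_0/\log n<c_*$, then $P\{\mathrm{err}(\hat S)>\mathrm{err}_*+\delta\}\to1$ for some $\delta>0$.*

*(ii) If $\liminf t_0/\log n>c_*$ and $t_0\log p=o(n)$, then $\mathrm{err}(\hat S)\to\mathrm{err}_*$ in probability. Moreover, for each $c<c_*$, with probability converging to $1$ the set $\hat S$ contains more than $c\log n$ irrelevant variables.*

The improvement in (ii) is real, and independent test data would confirm it. However, it belongs to the training sample that selected the variables. If the classifier is rebuilt from a fresh sample of size $n$, a set $A\cup B$ with $|B|/\log n\to c$ has limiting expected error $e(A,c)$, even for supercritical $c$; see Lemma 3.

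### 3.2. Error rate within the critical window

Let $\Phi$ be the standard normal distribution function. With $c_*$ as at (1) and $\lambda=\lambda_{c_*}$, put

$$\chi(z)=\log E\exp(2\lambda z\xi-\lambda\xi^2),\qquad \tau^2=c_*^3\,\mathrm{var}\,\chi(\xi).$$

Since $\chi$ is strictly convex and grows at most quadratically, $0<\tau<\infty$.

**Theorem 2.** *Assume (a)–(c), and that $\log p$ is bounded by a power of $\log n$. If $(t-c_*\log n)/(\log n)^{1/2}\to x\in\mathbb R$, then*

$$\min_{|B|=t}\mathrm{err}(G\cup B)\to\Phi(x/\tau)\,\mathrm{err}_*+\{1-\Phi(x/\tau)\}\,e(G,c_*)$$

*in probability. The same holds for $\widehat{\mathrm{err}}$.*

For normal noise, $\tau=c_*^{3/2}\phi^{-3}/\sqrt2\approx3.89$.

### 3.3. Example where the populations differ in location

Suppose that $P(Y=1)=\frac12$ and that, given $Y=j$, $X$ is normal with mean $j\mu$ and identity covariance. The components of $\mu$ are fixed, and nonzero exactly on $G$. Put $\Delta=|\mu|$, let $W$ be the median of $k$ independent standard logistic variables, and define

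$$\mathcal E(\Delta,s)=E\,\Phi\Big(\frac{W}{s\Delta}-\frac\Delta2\Big).$$

Let $s_0=1$ and $s_c=1-v$, with $v$ as at (2).

**Corollary 2.** *Assume this model and (c).*

*(i) If $t\ge r$ and $t/\log n\to c$, then in probability*

$$\min_{|S|=t}\mathrm{err}(S)\to\begin{cases}\mathcal E(\Delta,s_c),&0\le c<c_*,\\ \Phi(-\Delta/2),&c>c_*,\end{cases}$$

*and likewise for $\widehat{\mathrm{err}}$. The function $c\mapsto\mathcal E(\Delta,s_c)$ is strictly increasing and exceeds $\Phi(-\Delta/2)$.*

*(ii) The sequential algorithm, run without a ceiling, ends at a set $\tilde S$ that satisfies $P(G\subseteq\tilde S)\to1$, $|\tilde S|=o_P(\log n)$ and $\mathrm{err}(\tilde S)\to\mathcal E(\Delta,1)$ in probability.*

For example, take $k=1$, $\Delta=2$ and $\gamma=0$. The limiting least error climbs from about $0.22$ to about $0.34$, and then falls to the Bayes error, about $0.16$. The sequential algorithm returns $0.22$.

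These statements are asymptotic, and the window in Theorem 2 is wide at moderate $n$. We do not treat the boundary $cR(D_c)=\gamma$ when $\gamma>0$. Nor do we know whether the sequential algorithm, if forced to continue uphill, would reach the second minimum.

## Appendix: Proofs

Throughout, $t=|B|$, $Z=X^B$ and $Z_i=X_i^B$. We use three published results.

**(F1)** Let $F_z(a)=P(|Z_1-z|^2\le a)$, and realize $Z$ as the first $t$ terms of an infinite independent sequence. For $0<D<2\sigma^2$, we have $t^{-1}\log F_Z(tD)\to-I(D)$ almost surely as $t\to\infty$ (Dembo & Kontoyiannis 2002, Theorem 1 and Proposition 2).

**(F2)** Let $d(z)$ be the distance from $z$ to a set of $N$ points in $\mathbb R^t$. Then $\log N\ge tR\{Ed(Z)^2/t\}$. Conversely, if $\rho>R(D)$, there are sets with $N\le e^{t\rho}$ and $Ed(Z)^2\le t\{D+o(1)\}$. This is Shannon's source coding theorem (see Berger 1971).

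**(F3)** There is a constant $C$, not depending on $t$, such that $\mathrm{var}\,h(Z)\le C$ for every 1-Lipschitz function $h$. This follows from the Poincaré inequality for log-concave laws on the line (Bobkov 1999), which extends to products with the same constant.

### A.1. Leave-one-out error

**Lemma 1.** *For each fixed $S$, $n>k$ and $0<\epsilon<1$,*

$$P\{|\widehat{\mathrm{err}}(S)-\mathrm{err}(S)|>\epsilon\}\le(22k/\epsilon)\exp\{-n\epsilon^3/(56k^2)\}.$$

*Proof.* Put $\delta=\epsilon/4$ and $m=\lceil6k/\epsilon\rceil\le7k/\epsilon$. Colour the observations independently and uniformly with $m$ colours, and let $n_j$ be the number with colour $j$. Let $\mathcal C_j$ be the rule built without colour $j$, taken to be $0$ if fewer than $k$ observations remain, and let $e_j$ be its conditional error. Let $H$ be the proportion of observations misclassified by the rule that omits their own colour, and put $\bar H=\sum_jn_je_j/n$.

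First, apply Hoeffding's inequality to each colour, conditionally on the colouring and the other observations, with deviation $\delta(nn_j/m)^{1/2}$. Since $\sum_jn_j^{1/2}\le(mn)^{1/2}$, we have $|H-\bar H|\le\delta$ except with probability $2me^{-2n\delta^2/m}$.

Secondly, at any new vector at most $k$ of the rules $\mathcal C_j$ differ from $\mathcal C$. Hence $|\bar H-\mathrm{err}(S)|\le k\max_jn_j/n\le2k/m$, except with probability $me^{-n/(3m)}$.

Thirdly, draw an arc from each observation to each of its $k$ neighbours. Then $n|H-\widehat{\mathrm{err}}(S)|$ is at most the number of arcs whose ends have the same colour. Every set of $a$ vertices spans at most $ka$ arcs, and so contains a vertex meeting at most $2k$ of them. The vertices can therefore be ordered so that each is joined to its predecessors by at most $2k$ arcs. Reveal the colours in this order. Each newly completed arc is monochromatic with conditional probability $1/m$. By the Azuma–Hoeffding inequality, $|H-\widehat{\mathrm{err}}(S)|\le k/m+\delta$ except with probability $e^{-n\delta^2/(2k^2)}$.

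The three deviations total at most $\epsilon$, and the three probabilities total at most the stated bound. ∎

A union bound now gives

$$\max_{1\le|S|\le t_0}|\widehat{\mathrm{err}}(S)-\mathrm{err}(S)|\to0\ \text{ in probability, if }t_0\log p=o(n). \tag{3}$$

By (c), this covers $t_0=O(\log n)$. It therefore suffices to prove both theorems for $\mathrm{err}$.

### A.2. A fixed set of variables

Define $a_n=a_n(z)$ by $F_z(a_n)=1/n$. If $t=0$, put $F_z(a)=1\{a\ge0\}$ and $a_n=0$.

**Lemma 2.** *Let $t/\log n\to c$. If $0<c<\infty$, then $a_n(Z)/t\to D_c$ and $nF_Z(a_n+y)\to e^{\lambda_cy}$ for all $y$, almost surely in the realization of (F1). Moreover, whenever $a$ and $a'$ both equal $tD_c+o_P(t)$,*

$$\log F_Z(a')-\log F_Z(a)=\{\lambda_c+o_P(1)\}(a'-a). \tag{4}$$

*If $c=0$, then in probability $nF_Z(a_n+y)\to\infty$ for $y>0$, and $nF_Z(a_n+y)\to0$ for $y<0$.*

*Proof.* The set $\{(\ell,w):|w-z|\le\ell\}$ is convex, and marginals of log-concave functions are log-concave (Prékopa 1973). So $\log F_z(\ell^2)$ is concave in $\ell$. It is also nondecreasing, whence $\log F_z(a)$ is concave in $a$.

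If $c>0$, then by (F1) the concave functions $D\mapsto t^{-1}\log F_Z(tD)$ converge locally uniformly to the differentiable function $-I$. Their value at $a_n/t$ tends to $-1/c$, so $a_n/t\to D_c$. Their chord slopes on intervals shrinking to $D_c$ converge to $-I'(D_c)=\lambda_c$. This proves the first assertions.

If $c=0$, the case $t=0$ is trivial. Otherwise put $b=2(|Z|^2+t\sigma^2)=O_P(t)$. Markov's inequality gives $F_Z(b)\ge\frac12$. By concavity, $\log\{nF_Z(a_n+y)\}$ is at least $\min(y/b,1)\log(n/2)$ for $y>0$, and at most $(y/b)\log(n/2)$ for $y<0$. Finally, $(\log n)/b\to\infty$ in probability. ∎

**Lemma 3.** *Let $S=A\cup B$ be nonrandom, with $A$ fixed and $t/\log n\to c\in[0,\infty)$. Then*

$$P\{\mathcal C(X\mid S)=1\mid U,Z\}\to M\{\eta_{A,c}(U)\}$$

*in probability, and so $E\,\mathrm{err}(S)\to e(A,c)$. If $c>0$, the squared distance from $X$ to its $k$th neighbour is $a_n(Z)+O_P(1)$.*

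*Proof.* Condition on $U=u$ and on $Z$. Write $Q_i=|U_i^A-u^A|^2$ and $V_i=|Z_i-Z|^2$.

Suppose $c>0$. By Lemma 2 and dominated convergence,

$$nP(Q_1+V_1\le a_n+y,\ Y_1=j)=E[1\{Y_1=j\}\,nF_Z(a_n+y-Q_1)]\to e^{\lambda_cy}m_j,$$

where $m_j=E[1\{Y_1=j\}e^{-\lambda_cQ_1}]$. The points $(Q_i+V_i-a_n,Y_i)$ thus converge to a Poisson process on $[-\infty,\infty)\times\{0,1\}$ whose mean measure is a product. The labels of its $k$ leftmost points are independent, and equal $1$ with probability $m_1/(m_0+m_1)=\eta_{A,c}(u)$. Both conclusions follow.

Suppose $c=0$. The case $A=\emptyset$ is immediate. Otherwise, let $\omega(y)$ be the supremum, over $0<y'\le y$, of

$$E\{|\eta_{A,0}(U_1)-\eta_{A,0}(u)|\mid Q_1<y'\}.$$

For almost every $u$, Lebesgue's differentiation theorem gives $\omega(y)\to0$ as $y\downarrow0$. Observation $i$ is a neighbour exactly when $Q_i<\zeta_i$, where $\zeta_i+V_i$ is the $k$th smallest of the other squared distances. Since $\zeta_i$ is independent of $U_i$,

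$$E\sum_i|\eta_{A,0}(U_i)-\eta_{A,0}(u)|\,1\{Q_i<\zeta_i\le3y\}\le k\,\omega(3y).$$

Fix $y>0$. By Lemma 2, with probability tending to $1$, all $V_i$ are at least $a_n-y$, and at least $k+1$ observations have both $V_i\le a_n+y$ and $Q_i\le y$. On this event every $\zeta_i\le3y$. Letting $y\downarrow0$, we see that $\eta_{A,0}(U_i)\to\eta_{A,0}(u)$ in probability for the $k$ neighbours. Given all the $X_i^S$, the labels are independent Bernoulli variables with means $\eta_{A,0}(U_i)$, and the result follows. ∎

### A.3. Uniformity over all sets

For $T=T_n\subseteq\mathbb R^t$, put

$$\mathrm{err}(S;T)=P\{Z\in T,\ \mathcal C(X\mid S)\ne Y\mid\text{training data}\},$$

$$b_n(K)=\sup_{w\in\mathbb R^t}P\{Z\in T,\ |Z-w|^2\le a_n(Z)+K\}.$$

**Lemma 4.** *Let $t/\log n\to c\in(0,\infty)$, and suppose that $b_n(K)\,t\log p\to0$ for every $K$. Then, for each $\epsilon>0$,*

$$P\Big\{\max_{A,\,|B|=t}|\mathrm{err}(A\cup B;T)-P(Z\in T)\,e(A,c)|>\epsilon\Big\}=o(1/\log n).$$

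*Proof.* Fix $S=A\cup B$ and $K$. Put $L=2e^{\lambda_cK}$ and $T'=\{z\in T:nF_z(a_n+K)\le L\}$. Call a new vector *served* if $Z\in T'$ and at least $k$ training vectors lie within squared distance $a_n(Z)+K$ of it, in the coordinates $S$.

Conditionally on the training data, let $H_0$ be the probability that the new vector is served and misclassified. Let $H_1$ be the probability that $Z\in T$ and the vector is either unserved or misclassified. Then $H_0\le\mathrm{err}(S;T)\le H_1$. By Lemmas 2 and 3 we may fix $K$ so that, for large $n$,

$$E(H_1-H_0)\le\epsilon/4,\qquad|E\,\mathrm{err}(S;T)-P(Z\in T)\,e(A,c)|\le\epsilon/4 .$$

Put $q(w)=P\{Z\in T',\,|Z-w|^2\le a_n(Z)+K\}$. Then $q\le b_n(K)$, and Fubini's theorem gives $Eq(Z_1)\le L/n$.

Replace observation $i$ by an independent copy, with irrelevant part $Z_i'$. This changes each $H_j$ by at most $q(Z_i)+q(Z_i')$. Indeed, the training vectors within the stated distance determine whether a new vector is served and, if it is, how it is classified. The Doob martingale of $H_j$ therefore has increments bounded by $q(Z_i)+Eq(Z_1)\le2b_n(K)$. Its total conditional variance is at most

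$$4nEq(Z_1)^2\le4Lb_n(K).$$

Bernstein's inequality for martingales (Freedman 1975) gives $P(|H_j-EH_j|>\epsilon/4)\le2\exp\{-C_1/b_n(K)\}$, where $C_1>0$ depends only on $\epsilon$ and $L$. Summing over $j$ and over at most $2^rp^t$ sets gives a bound that is eventually less than $p^{-t}$. ∎

### A.4. Selecting observations by selecting variables

**Lemma 5.** *Let $t/\log n\to c\in(0,\infty)$, and let $J$ be a compact interval interior to the support of $f$. Let $d(z)$ be the distance from $z$ to a nonrandom set $\{w_1,\ldots,w_N\}\subset J^t$, where $N\log\log n=o(\log p)$. Suppose that $|a_n(Z)-d(Z)^2|\to\infty$ in probability, and that $P\{d(Z)^2<a_n(Z)\}\to\theta$. Then*

$$\limsup_{n\to\infty}E\min_{|B|=t}\mathrm{err}(G\cup B)\le\theta\,\mathrm{err}_*+(1-\theta)\,e(G,c).$$

*Proof.* Fix $\epsilon>0$, and let $g=1\{\eta>\frac12\}$ be the Bayes rule. Choose compact subsets of $\{g=0\}$ and $\{g=1\}$ whose union contains $U$ with probability at least $1-\epsilon$. For some $h>0$ they are at least $2h$ apart. Partition them into finitely many cells of diameter at most $h$, and discard cells of probability zero. Each remaining cell $\Gamma$ satisfies $P\{U\in\Gamma,\,Y=g(U)\}>0$.

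Put $n_1=\lfloor n/\log n\rfloor$. For each cell $\Gamma$ and each $w_a$, *mark* $k$ observations with $i\le n_1$, $U_i\in\Gamma$ and $Y_i=g(U_i)$, and give them the *target* $w_a$. Use each observation at most once, and use only the $(U_i,Y_i)$ to choose them. Since $N=o(n_1)$, this is possible with probability tending to $1$.

Split the irrelevant variables into $t$ groups of nearly equal size. From the $l$th group select the first variable for which every marked observation lies within $t^{-2}$ of the $l$th coordinate of its target. The density $f$ is bounded below near $J$, so the variables qualify independently with probability at least $\exp\{-O(N\log t)\}=p^{-o(1)}$. Each group has $p^{1-o(1)}$ members. Hence all $t$ searches succeed with probability tending to $1$. Let $B$ be the selected set, chosen arbitrarily if the construction fails.

The search examines only marked observations. Given the marking and $B$, the $B$-components of the unmarked observations and of the new vector are therefore still independent with density $f$. The observations with $i>n_1$ retain their original joint distribution. For a marked observation with target $w_a$ we have $|Z_i-w_a|\le t^{-3/2}$. Since $\max_a|Z-w_a|=O_P(t^{1/2})$, it follows that

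$$|Z-Z_i|^2=|Z-w_a|^2+o_P(1),$$

uniformly over the marked observations.

Consider first the event $d(Z)^2<a_n$, and suppose that $U$ lies in a cell. The $k$ observations marked for that cell and for the target nearest to $Z$ are within squared distance $d(Z)^2+h^2+o_P(1)$. Every marked observation with label $1-g(U)$ is at squared distance at least $d(Z)^2+4h^2-o_P(1)$. By Lemma 2, every unmarked observation is at squared distance at least $a_n-O_P(1)$, and $a_n-d(Z)^2$ diverges. Thus, outside an event of vanishing probability, all $k$ neighbours have label $g(U)$. As $Z$ is independent of $(U,Y)$, this case contributes at most $\theta\,\mathrm{err}_*+\epsilon+o(1)$ to the expected error.

Now consider $d(Z)^2>a_n$. The proof of Lemma 3 applies unchanged to the last $n-n_1\sim n$ observations, so the $k$th nearest of these is at squared distance $a_n+O_P(1)$. Outside an event of vanishing probability, the marked observations are farther away. So are the unmarked ones with $i\le n_1$, because $n_1F_Z(a_n+K)\to0$ for each $K$. By Lemma 3 this case contributes $(1-\theta)e(G,c)+o(1)$. Let $\epsilon\downarrow0$. ∎

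### A.5. Proof of Theorem 1

*Part (i).* We show that if $t/\log n\to c$, with $c$ subcritical, then for each $\epsilon>0$,

$$P\Big\{\max_{A,\,|B|=t}|\mathrm{err}(A\cup B)-e(A,c)|>\epsilon\Big\}=o(1/\log n). \tag{5}$$

This suffices. There are $O(\log n)$ admissible values of $t$, and along any subsequence the least favourable value of $t/\log n$ has a limit point in $\mathcal K$, where $e(A,\cdot)$ is continuous.

Suppose $c>0$. Choose $D>D_c$ and $\rho$ with $\gamma/c<\rho<R(D)$. Starting from $\mathbb R^t$, repeatedly remove a ball of radius $(tD)^{1/2}$ whose intersection with the remaining set has probability exceeding $e^{-t\rho}$, until there is no such ball. At most $e^{t\rho}$ balls are removed. Call the remainder $T_0$.

We claim that $P(Z\in T_0)\to1$. If not, then along a subsequence the distance $d(Z)$ to the nearest centre is at most $(tD)^{1/2}$ with probability bounded away from zero. By (F3) and Chebyshev's inequality, $Ed(Z)\le(tD)^{1/2}+O(1)$, and so $Ed(Z)^2\le t\{D+o(1)\}$. Then (F2) gives $\rho\ge R(D)$, a contradiction.

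Put $T=T_0\cap\{z:a_n(z)\le t(D+D_c)/2\}$. By Lemma 2, $P(Z\in T)\to1$. For large $n$,

$$b_n(K)\le e^{-t\rho}=n^{-c\rho+o(1)},$$

while $t\log p=n^{\gamma+o(1)}$. Lemma 4 now gives (5), because $0\le\mathrm{err}(S)-\mathrm{err}(S;T)\le P(Z\notin T)$.

Suppose $c=0$. We use the cone argument of Stone (1977). A maximal $\frac12$-separated subset of the unit sphere in $\mathbb R^{|S|}$ has at most $5^{|S|}$ points. It yields a covering by that many cones, within each of which all angles are at most $\pi/3$. In such a cone, at most $k$ observations can have the apex among their $k$ neighbours. So replacing one observation changes $n\,\widehat{\mathrm{err}}(S)$ by at most $1+2k5^{|S|}=n^{o(1)}$, almost surely. The Azuma–Hoeffding inequality gives

$$P\{|\widehat{\mathrm{err}}(S)-E\,\widehat{\mathrm{err}}(S)|>\epsilon\}\le\exp(-n^{1-o(1)}).$$

By Lemmas 1 and 3, a bound of the same form holds for $|\mathrm{err}(S)-e(A,0)|$. There are at most $\exp(n^{\gamma+o(1)})$ sets, so (5) follows.

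*Part (ii).* Since $\mathrm{err}\ge\mathrm{err}_*$, it is enough to apply Lemma 5 with $\theta=1$. If $D_c>\sigma^2$, take $N=1$ and $w_1=0$. Then $d(Z)^2/t\to\sigma^2$ and $a_n/t\to D_c$, as required.

Otherwise $cR(D_c)<\gamma$. Choose $D<D_c$ and $\rho$ with $R(D)<\rho<\gamma/c$. By (F2) and (F3), there is a set of $N\le e^{t\rho}$ points whose distance from $Z$ is at most $(tD)^{1/2}+o_P(t^{1/2})$. Here $N\log\log n\le n^{c\rho+o(1)}=o(\log p)$.

Replace these points by their projections onto $J^t$. Projection is a contraction, so the distance increases by at most the distance from $Z$ to $J^t$. The square of the latter, divided by $t$, converges to $E\,\mathrm{dist}(\xi,J)^2$, which can be made arbitrarily small by enlarging $J$. For a suitable $J$, therefore, $d(Z)^2\le tD'$ with probability tending to $1$, where $D'<D_c$. Lemma 5 applies. ∎

### A.6. Proof of Theorem 2

Write $\lambda=\lambda_{c_*}$, so that $\Lambda'(\lambda)=D_{c_*}=\sigma^2$. We first compare $a_n(Z)$ with $|Z|^2$. Related second-order expansions appear in Dembo & Kontoyiannis (2002, Section 4).

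Put $\psi(z)=\log Ee^{-\lambda(z-\xi)^2}$, $\Psi=\sum_l\psi(Z^{(l)})$ and $V=|Z_1-Z|^2$. Given $Z$, tilt the law of $Z_1$ by the density $e^{-\lambda V-\Psi}$. The $t$ summands of $V$ remain independent, and tilting does not increase their moments. Their tilted means have expectation $\Lambda'(\lambda)$ over $Z$. Hence the tilted mean of $V$ is $t\sigma^2+O_P(t^{1/2})$, and its tilted variance is $O_P(t)$.

By Chebyshev's inequality, some interval $(a-1,a]$, with $a=t\sigma^2+O_P(t^{1/2})$, has tilted probability $\varpi$ satisfying $1/\varpi=O_P(t^{1/2})$. Undoing the tilt,

$$\varpi\,e^{\lambda(a-1)+\Psi}\le F_Z(a)\le e^{\lambda a+\Psi}.$$

Since $|Z|^2-a=O_P(t^{1/2})$, (4) gives

$$\log F_Z(|Z|^2)=\lambda|Z|^2+\Psi+o_P(t^{1/2})=\sum_l\chi(Z^{(l)})+o_P(t^{1/2}).$$

A second use of (4) yields

$$\{\lambda+o_P(1)\}(a_n-|Z|^2)=-\log n-\sum_l\chi(Z^{(l)})+o_P(t^{1/2}).$$

Now $E\chi(\xi)=\lambda\sigma^2-\Lambda(\lambda)=-1/c_*$. By the central limit theorem,

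$$\frac{\lambda c_*\{a_n(Z)-|Z|^2\}}{(\log n)^{1/2}}\to N(x,\tau^2)\quad\text{in distribution}. \tag{6}$$

Lemma 5, with $N=1$, $w_1=0$ and $\theta=\Phi(x/\tau)$, shows that the upper limit of the expected minimum is at most the claimed value.

For the lower bound, fix $\delta>0$ and put $T=\{z:a_n(z)\le|z|^2-2\delta t^{1/2}\}$. Suppose that $z\in T$ and $|z-w|^2\le a_n(z)+K$. For large $n$,

$$2z^{\mathsf T}w\ge|w|^2+\delta t^{1/2},$$

so $w\ne0$ and $z^{\mathsf T}w/|w|\ge\delta^{1/2}t^{1/4}$. All moments of $f$ are finite. By Rosenthal's inequality, each moment of $Z^{\mathsf T}w/|w|$ is bounded uniformly in $t$ and $w$. Therefore $b_n(K)$ decreases faster than any power of $t$, and Lemma 4 applies.

Given $Z$ and the training data, the probability of error is at least $\mathrm{err}_*$. Hence

$$\min_{|B|=t}\mathrm{err}(G\cup B)\ge P(Z\in T)\,e(G,c_*)+P(Z\notin T)\,\mathrm{err}_*-o_P(1).$$

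By (6), $\lim_nP(Z\in T)\to1-\Phi(x/\tau)$ as $\delta\downarrow0$. A lower bound in probability and a matching upper bound in expectation imply convergence in probability. ∎

### A.7. Proofs of the corollaries

*Corollary 1.* For every $A$ and $c$, we have $0<\eta_{A,c}(U)<1$ almost surely on the event $0<\eta(U)<1$. On that event the limiting vote disagrees with the Bayes rule with positive conditional probability. The assumption on $\eta$ then gives $e(A,c)>\mathrm{err}_*$. By continuity, the difference is bounded away from zero on $[0,c]$, for each $c<c_*$. Theorem 1(i) yields part (i), and shows that a consistent set must contain more than $c\log n$ irrelevant variables. Consistency in part (ii) follows from Theorem 1(ii) and (3). ∎

*Corollary 2.* For nonempty $A$, put $\Delta_A=|\mu^A|$ and let $\ell$ be the log-likelihood ratio of $U^A$. Gaussian integration shows that $\operatorname{logit}\eta_{A,c}=s_c\ell$. Also $M(q)=P(W\le\operatorname{logit}q)$, and $\ell$ is $N(\Delta_A^2/2,\Delta_A^2)$ given $Y=1$. By symmetry between the classes,

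$$e(A,c)=P(W>s_c\ell\mid Y=1)=\mathcal E(\Delta_A,s_c),$$

while $e(\emptyset,c)=\frac12$.

For $a,b>0$, the quantity $\frac12\{\Phi(b-a)+\Phi(-b-a)\}$ lies strictly between $\Phi(-a)$ and $\frac12$. It is strictly increasing in $b$ and strictly decreasing in $a$. As $W$ is symmetric, $\mathcal E(\Delta,s)$ lies strictly between $\Phi(-\Delta/2)$ and $\frac12$, and is strictly decreasing in both arguments. Since $s_c$ decreases strictly with $c$, part (i) follows from Theorem 1.

For part (ii), Theorem 1(i) shows that $\widehat{\mathrm{err}}(A\cup B)=e(A,0)+o_P(1)$ uniformly over sets of bounded size. Adding a missing genuine variable lowers this limit by a fixed positive amount, whereas adding an irrelevant one leaves it unchanged. With probability tending to $1$, the algorithm therefore acquires all of $G$ within $r$ steps. From then on,

$$\widehat{\mathrm{err}}\le\mathcal E(\Delta,1)+o_P(1).$$

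Fix $0<\epsilon<c_*$. Uniformly over $|B|=\lceil\epsilon\log n\rceil$, we have $\widehat{\mathrm{err}}(G\cup B)=\mathcal E(\Delta,s_\epsilon)+o_P(1)$, and $\mathcal E(\Delta,s_\epsilon)>\mathcal E(\Delta,1)$. The algorithm adds one variable at a time and never increases $\widehat{\mathrm{err}}$, so with probability tending to $1$ it stops before reaching such a set. Thus $|\tilde S|=o_P(\log n)$. Theorem 1(i) and continuity at $c=0$ give $\mathrm{err}(\tilde S)\to\mathcal E(\Delta,1)$. ∎
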